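# How Much Experimental Data Does a Confounded Model Need? Minimax Rates Under Log-Concave Selection and Linear Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Loría and Provost (2025) show that a confounded model ranks causal effects correctly when the selection error is symmetric and log-concave, outcomes are linear in the confounder, a sign condition holds, and moderation is consistent. We determine the cost of giving up consistent moderation. We keep log-concavity and linearity, assume overlap, bounded loadings, and exponential tails, and grant unlimited observational data. With $m$ additional experimental units, the minimax regret of a binary treatment rule is then of order exactly $m^{-4/9}$, for any number of features and without smoothness of the effects. The lower bound holds for adaptive experiments, and for processes that share one observational distribution passing all four diagnostic checks of that paper. For a fixed number $K\ge3$ of alternatives chosen by additive random utility with jointly log-concave errors, the rate is $m^{-(K+1)/(3K+1)}$ up to logarithms. Over $n$ binary decisions, the minimax total regret is of order $n^{9/13}$ for a uniformly randomized experiment followed by deployment, and $n^{5/9}$ for unrestricted sequential policies.

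**Keywords:** causal decision making • confounding bias • experimental data • log-concavity • minimax regret

## 1. Introduction

A firm that assigns treatments with a statistical model often has abundant logs of its past decisions and little randomized data. Models trained on the logs are usually confounded, but they can still be useful. Fernández-Loría and Provost (2025), henceforth FP, give conditions under which confounded estimands order individuals as their causal effects do. Under those conditions, targeting a fixed share of the population requires no experiment.

FP use a sign condition and three assumptions. The first two assumptions, a log-concave selection error and linear dependence on the confounder, are presented mainly as aids to analysis. The third, consistent moderation, is substantive: features that raise the propensity for treatment must not moderate the effect in the opposite direction from the confounder. FP propose observational checks for these conditions and caution that passing them is no guarantee.

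We ask how far the usefulness of confounded data extends when only the first two assumptions remain. Some experimentation becomes necessary, and we determine how much. Under the regularity bounds of Section 2.1, we make four contributions.

1. **An exact rate.** The minimax regret with $m$ experimental units is of order $m^{-4/9}$. The exponent falls to $3/7$ if the error is only unimodal and to $2/5$ if its shape is unrestricted.

2. **A lower bound that survives the checks.** The hard processes satisfy every hypothesis of FP's ranking theorem except consistent moderation. They generate identical observational data, and those data pass all four checks.

3. **More than two alternatives.** With jointly log-concave errors and fixed $K\ge3$, the exponent is $(K+1)/(3K+1)$, up to logarithmic factors in the regret. This formula would give $3/7$ at $K=2$. Binary decisions are easier because of a cancellation that fails with three or more alternatives.

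4. **The total cost of learning.** We find the minimax regret over $n$ irreversible decisions, both for experimenting and then deploying and for fully sequential policies.

Section 2 presents the model and earlier work. Sections 3 and 4 treat two and several alternatives, Section 5 accounts for the cost of experimenting, and Section 6 discusses implications and limitations. Proofs are in the appendices.

## 2. Causal Decisions with Confounded Data

### 2.1. Selection into Treatment

There are $K=d+1$ alternatives, labeled $0,\dots,d$, with potential outcomes $Y^k$ measured net of treatment costs. Features $X$ take values in an arbitrary measurable space. In the observational data, treatment follows latent utilities:

$$(U_1,\dots,U_d)=\mu(X)+\xi,\qquad U_0=0,\qquad T=\arg\max_k U_k,\qquad Y=Y^T.$$

For $K=2$, this is FP's rule $T=\mathbf 1[U>0]$. Write

$$h_k(x)=\mathbb E[Y^k\mid X=x],\qquad p_k(x)=\mathbb P[T=k\mid X=x],\qquad \nu_k(x)=\mathbb E[Y\mid T=k,X=x].$$

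**Assumption 1 (Log-Concave Selection).** The error $\xi$ is independent of $X$, has mean zero, and has a log-concave density $f$.

**Assumption 2 (Linear Confounding).** For some loadings $a_k\in\mathbb R^d$,
$$\mathbb E[Y^k\mid \xi,X]=h_k(X)+a_k\cdot\xi .$$

**Assumption R (Regularity).** For a known constant $B$ and all $k,x,z$,
$$|a_k|\le B,\qquad f(z)\le Be^{-|z|/B},\qquad p_k(x)\ge 1/B,\qquad \mathbb E[e^{|Y^k|/B}\mid X=x]\le B.$$

Every log-concave density satisfies the second bound for some $B$. The quantities $f$, $\mu$, $a_k$, and $h_k$ are unknown.

For $K=2$, Assumption 1 weakens FP's first assumption, which also requires symmetry and a nonzero derivative away from the origin. Assumption 2 is their second assumption, with $\alpha_u^b=a_0$ and $\alpha_u^\Delta=a_1-a_0$. The conditional average treatment effect (CATE) is $h_1-h_0$, and the confounded estimand is $\nu_1-\nu_0$. We impose neither consistent moderation nor their sign condition,

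$$\alpha_u^\Delta\alpha_u^b\,(p_1(x)-1/2)>0\quad\text{for all }x.\tag{1}$$

### 2.2. Experiments and Regret

The decision maker knows the distribution of $(X,T,Y)$ exactly and may experiment on $m$ new individuals. For each one, she may choose the features, the treatment $T$ the individual would otherwise have received, and the assigned treatment, all as functions of earlier results. She then outputs a possibly randomized rule $\pi$ that maps features to alternatives. Its regret is

$$\operatorname{Reg}(\pi)=\mathbb E_X\big[\max_k h_k(X)-h_{\pi(X)}(X)\big].$$

Let $\mathcal R_m$ be the infimum, over all such procedures, of the worst-case expected regret under Assumptions 1, 2, and R. Our upper bounds on $\mathcal R_m$ use only a *simple experiment*, in which individuals are sampled from the population and treatments are assigned uniformly at random.

Throughout, $B$ is at least a constant $B_0(K)$ large enough to admit the examples in Appendix C. The letters $c$ and $C$ denote positive constants that depend only on $K$ and $B$.

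### 2.3. Closely Related Work

In threshold selection models, the bias is known to depend on features only through the propensities. Heckman et al. (1998) use experimental data to estimate this function nonparametrically, and theirs is the closest antecedent of our problem. Dahl (2002) uses the multinomial version. Das et al. (2003) obtain convergence rates by assuming that selection corrections are smooth. Heckman and Honoré (1990) study what log-concavity implies for selected means.

In machine learning, Kallus et al. (2018) learn a parametric correction from an experiment, and Fernández-Loría et al. (2024) compare ways to post-process scores. Chen et al. (2021) give minimax rates for an average effect under bounded bias. J. Gao et al. (2026) prove a lower bound for adaptive experiments with unlimited logs and linear effects. E. Gao et al. (2026) obtain faster rates by assuming that the bias is smoother than the outcome function.

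We assume neither a parametric form nor smoothness for the bias. We derive its complexity from the selection model, and our lower bounds are realized by log-concave errors that leave the entire observational distribution unchanged. To our knowledge, these rates for log-concave selection are new. The regression rate for functions with a derivative of bounded variation is classical (Mammen and van de Geer 1997). Other standard tools are credited where we use them.

## 3. Binary Decisions Without Consistent Moderation

### 3.1. The Minimax Rate

**Theorem 1.** *Let $K=2$. Under Assumptions 1, 2, and R, for all $m\ge1$,*
$$c\,m^{-4/9}\le \mathcal R_m\le C\,m^{-4/9}.$$
*If log-concavity in Assumption 1 is replaced by unimodality, both exponents become $3/7$. If it is deleted, so that $f$ has no shape restriction, they become $2/5$. A simple experiment attains each upper bound.*

To see where $4/9$ comes from, let $Q$ be the quantile function of $\xi$ and write $p=p_1(x)$. The confounding bias is

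$$(\nu_1-\nu_0)-(h_1-h_0)=\Big(\frac{a_1}{p}+\frac{a_0}{1-p}\Big)L(p),\qquad L(p)=\int_{1-p}^1Q(u)\,du.\tag{2}$$

Here $L''(p)=-1/f(Q(1-p))$, and log-concavity makes $f\circ Q$ concave. The bias therefore has a third derivative of bounded variation in $p$, however irregular the CATE is in $x$. For estimation, this is worth four derivatives in one variable.

Thus, regret $\varepsilon$ requires an experiment of size of order $\varepsilon^{-9/4}$. The proof also estimates the CATE with root mean squared error $O(m^{-4/9})$. In the worst case over this model, deciding well is therefore as hard as estimating well.

### 3.2. Can Observational Checks Reduce the Requirement?

The checks in FP's Section 5.2 proceed in four steps:

1. Verify that propensities lie on one side of $1/2$.
2. Infer the signs of $\alpha_u^\Delta$ and $\alpha_u^b$ from the correlations of $p_1$ with $\nu_1-\nu_0$ and with $\nu_0$.
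3. Verify (1) with the inferred signs.
4. For each relevant feature, verify that the product of its correlations with $p_1$ and with $\nu_1-\nu_0$ has the inferred sign of $\alpha_u^\Delta$.

One might hope that passing these checks permits a smaller experiment. It does not improve the worst-case rate.

**Theorem 2.** *Let $K=2$. For each $m\ge1$, there is a finite family of processes with one discrete feature, satisfying Assumption R, such that:*

*(a) Every member satisfies FP's first two assumptions in full, with $\alpha_u^b=\alpha_u^\Delta=1$ and $p_1>1/2$. In particular, (1) holds.*

*(b) All members have the same distribution of $(X,T,Y)$. This distribution passes all four checks, and the inferred signs are correct.*

*(c) Every procedure using $m$ experimental units has expected regret at least $c\,m^{-4/9}$ on some member.*

*(d) Part (c) also holds when the rule must treat exactly half of the population and is compared with the best such rule.*

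Part (d) concerns ranking alone. Under consistent moderation, FP's theorem solves that task with no experimental data. Without it, order $\varepsilon^{-9/4}$ units can be necessary even when both loadings are known.

## 4. More Than Two Alternatives

FP identify nonbinary decisions as a direction for further work. With $K$ alternatives, the bias depends on $K-1$ free propensities. Generic Lipschitz regression on that many variables has error $m^{-1/(K+1)}$. Log-concave selection permits a much faster rate.

**Theorem 3.** *Fix $K\ge3$. Under Assumptions 1, 2, and R, for all $m\ge3$,*
$$c\,m^{-\frac{K+1}{3K+1}}\le\mathcal R_m\le C\,m^{-\frac{K+1}{3K+1}}(\log m)^{C}.$$
*A simple experiment attains the upper bound. The lower bound holds even with symmetric errors and known loadings.*

The exponents for $K=2,3,4,5$ are $4/9$, $2/5$, $5/13$, and $3/8$.

The binary case is special for a geometric reason. A bump of width $w$ and small height of order $w^2$ preserves log-concavity and moves mass of order $w^{d+2}$ between alternatives. The index $\mu(x)$ must then shift to restore the observed propensities.

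With two alternatives, the selection boundary is a point. The individuals moved by the bump and those moved back by the shift have nearly the same $\xi$. Their contributions to the bias cancel to first order, which leaves a change of order $w^4$ instead of $w^3$.

With more alternatives, the boundary is extended. The shift moves individuals whose $\xi$ is far from the bump, and the full order $w^{d+2}$ survives. The upper bound shows that no other perturbations of a log-concave density, including changes to its support, make the problem polynomially harder.

## 5. Accounting for the Cost of Experimentation

As in FP's Section 4.3, suppose that $n$ independent individuals arrive and each receives one irreversible treatment. Decisions may use the individual's features and earlier results. Total regret sums the expected losses over everyone, including experimental subjects.

An *experiment-then-deploy* policy chooses $m$ from the observational distribution, runs a simple experiment on the first $m$ arrivals, and applies a fixed rule to the rest.

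**Theorem 4.** *Impose Assumptions 1, 2, and R. Let $\rho=4/9$ for $K=2$ and $\rho=(K+1)/(3K+1)$ for fixed $K\ge3$. As $n\to\infty$, the minimax total regret has order*

*(a) $n^{1/(1+\rho)}$ among experiment-then-deploy policies;*

*(b) $n^{1-\rho}$ among all sequential policies.*

*These orders are exact up to constants for $K=2$ and up to powers of $\log n$ for $K\ge3$.*

For binary decisions, the two orders are $n^{9/13}$ and $n^{5/9}$.

## 6. Discussion

### 6.1. Practical Implications

FP's first two assumptions have value even when the confounded ranking is wrong. They make the experiment needed to repair the model independent of the number of features, and log-concavity improves its exponent.

The results also bear on FP's proposal of targeted experimentation. In the worst case, targeting cannot reduce the order of the number of units needed for a binary rule. Adaptive assignment does reduce the opportunity cost by a polynomial factor.

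### 6.2. Limitations and Future Work

The hard instances have effects close to the decision threshold, so particular populations can be much easier. We treat the observational distribution as known; Appendix B gives the additional error from estimating it when $K=2$. Our procedures average over large finite sets and are not claimed to be computationally efficient.

For $K\ge3$, we do not determine the logarithmic factors or the dependence of the constants on $K$. The lower bound also uses general jointly log-concave errors. We leave open the rate under independent utility shocks.

## Appendix A. Complexity of the Confounding Bias

For $K=2$, let $s=2,1,0$ denote the log-concave, unimodal, and unrestricted cases, and put $\gamma=1/(s+2)$. For $K\ge3$, put $\gamma=d/(d+2)$. Each exponent in Theorems 1 and 3 equals $1/(2+\gamma)$.

Let $v_0=(1,\dots,1)\in\mathbb R^d$ and $v_j=-e_j$ for $1\le j\le d$. Any $d$ of these vectors have determinant $\pm1$. Define the cones
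$$\Gamma_k=\Big\{\sum_{j\ne k}t_jv_j:t_j\ge0\Big\}.$$
Almost surely, $T=k$ exactly when $\xi\in z+\Gamma_k$, where $z=-\mu(X)$. We call $z$ the *apex* and write $T_z$ for the resulting choice. Put
$$P^f_k(z)=\int_{z+\Gamma_k}f(\xi)\,d\xi,\qquad S_k^f(z)=\int_{z+\Gamma_k}\xi f(\xi)\,d\xi .$$

The next lemma combines known facts on surjectivity (Norets and Takahashi 2013) and stability (Bansil and Kitagawa 2022). We include a short proof.

**Lemma A.1.** *Let $f$ be a density with mean zero. Every probability vector with positive entries equals $P^f(z)$ for some $z$. Moreover, for all $z,z'$ and $R>0$,*
$$|S^f_k(z)-S^f_k(z')|\le dR\,\|P^f(z)-P^f(z')\|_1+\mathbb E\big[|\xi|\mathbf 1\{|\xi|>R\}\big].$$

**Proof.** Set $\mu_0=\xi_0=0$. The function $\mu\mapsto\mathbb E\max_k(\mu_k+\xi_k)-\sum_kp_k\mu_k$ is convex and differentiable, with partial derivatives $P^f_k(-\mu)-p_k$. By Jensen's inequality, it is at least $(\min_kp_k)(\max_k\mu_k-\min_k\mu_k)$. It therefore has a minimizer, which proves the first claim.

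Order the alternatives by decreasing utility gain when the apex moves from $z$ to $z'$. Almost surely, anyone who switches moves to an earlier alternative. For each of the $d$ nonempty proper initial sets $A$, we thus have $\{T_z\in A\}\subseteq\{T_{z'}\in A\}$, and the difference has probability at most $\|P^f(z)-P^f(z')\|_1$. Every switch lies in one of these differences. Finally, bound the left side of the claim by $\mathbb E[|\xi|\mathbf 1\{T_z\ne T_{z'}\}]$ and split at $|\xi|=R$. □

Letting $R\to\infty$ shows that $L_k^f(p):=S_k^f(z)$ does not depend on which $z$ with $P^f(z)=p$ is used. Assumption 2 gives
$$h_k(x)=\nu_k(x)-b_k(p(x)),\qquad b_k(p)=a_k\cdot L_k^f(p)/p_k.\tag{A.1}$$
Let $\mathcal B$ be the set of all maps $b=(b_0,\dots,b_d)$ allowed by the assumptions, restricted to $\min_kp_k\ge1/B$. These maps are uniformly bounded.

**Lemma A.2.** *For $0<\varepsilon\le1/3$, the set $\mathcal B$ has an $\varepsilon$-net in the supremum norm whose cardinality $N$ satisfies $\log N\le C\varepsilon^{-\gamma}$ if $K=2$, and $\log N\le C\varepsilon^{-\gamma}\log^C(1/\varepsilon)$ if $K\ge3$.*

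**Proof.** Discretizing the loadings adds only $C\log(1/\varepsilon)$ to $\log N$. It therefore suffices to cover the maps $L^f$, and we may assume that $\varepsilon$ is small.

*Case $K=2$.* We use the theorem of Birman and Solomjak (1967): for an integer $r\ge2$, a bounded subset of the Sobolev space $W^{r,1}$ on a compact interval has supremum-norm $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-1/r})$. By mollification, the same holds for functions whose derivatives through order $r-1$ are uniformly bounded, the last with uniformly bounded total variation. We verify this property with $r=s+2$.

Here $L_1^f=-L_0^f=L$, as in (2). Let $\eta=1/B$. The tail bound gives $|L|\le C$, and $|Q|\le C$ on $[\eta/2,1-\eta/2]$. Thus, $L'(p)=Q(1-p)$ is bounded and monotone there, which settles $s=0$.

Suppose $f$ is unimodal, and let $I=f\circ Q$. For $u\in[\eta/2,1-\eta/2]$, we have $f\le I(u)$ on one of the two half-lines starting at $Q(u)$. That half-line has mass at least $\eta/2$, of which at least $\eta/4$ lies in a fixed bounded interval. Hence, $c\le I(u)\le B$. It follows that $L''(p)=-1/I(1-p)$ is bounded and has at most two monotone pieces. This settles $s=1$.

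If $f$ is log-concave, then $I'=(\log f)'\circ Q$ is nonincreasing, so $I$ is concave (see Bobkov 1996). Because $I$ is bounded on $[\eta/2,1-\eta/2]$, its derivative is bounded on $[\eta,1-\eta]$. On that interval,
$$L'''(p)=-I'(1-p)/I(1-p)^2$$
almost everywhere. This is a product of uniformly bounded functions of uniformly bounded variation, which settles $s=2$.

*Case $K\ge3$.* We first approximate the density coarsely and then encode only the cone integrals of the remainder. Let $\Lambda=\log(1/\varepsilon)$ and $\delta=\varepsilon^{2/(d+2)}\ge\varepsilon$. Choose $R=C\Lambda\ge\max(1,\log B)$ so that
$$\int_{|z|>R}(1+|z|)Be^{-|z|/B}dz\le\varepsilon,\qquad e^{-R}\operatorname{vol}\{|z|\le R\}\le\varepsilon.$$

*Step 1: Coarse approximation.* The set $H_f=\{(z,t):|z|\le R,\ -R\le t\le\log f(z)\}$ is convex and lies in a ball of radius $2R$. For $|z|\le R$, we have $(f(z)-e^{-R})_+=\int\mathbf 1_{H_f}(z,t)e^t\,dt$. Therefore,
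$$\|f-\tilde f\|_1\le B\operatorname{vol}(H_f\triangle H_{\tilde f})+3\varepsilon .$$
Bronshtein (1976) shows that the convex subsets of the unit ball in $\mathbb R^{d+1}$ can be divided into $\exp(C\zeta^{-d/2})$ groups of Hausdorff diameter at most $\zeta$. Within a group, symmetric differences have volume at most $C\zeta$. Rescaling with $\zeta=\delta/R^{d+1}$ divides our densities into at most $\exp(C\delta^{-d/2}\Lambda^C)$ groups of $L_1$ diameter at most $C\delta$.

*Step 2: Encoding the remainder.* This step uses the nearly one-dimensional entropy of multivariate distribution functions (compare Blei et al. 2007), in a form that we prove directly.

Fix a representative $f^*$ of each group. For a member $f$, an alternative $k$, and a weight $\ell\in\{1,\xi_1,\dots,\xi_d\}$, put $G=\ell\,(f-f^*)\mathbf 1\{|\xi|\le R\}$. Then $\|G\|_1\le CR\delta$ and $\|G\|_\infty\le C$.

In the basis $(v_j)_{j\ne k}$, translates of $\Gamma_k$ are orthants, and $G$ is supported in a cube of side $CR$. Divide each side into $2^J$ intervals. For a suitable $J\le C\Lambda$, every orthant integral of $G$ is within $\varepsilon$ of an orthant integral with its corner on the grid. Inside the cube, such an orthant is a disjoint union of at most $(J+1)^d$ dyadic boxes, meaning products of dyadic intervals of levels $0,\dots,J$.

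There are at most $2^{(J+1)d}$ dyadic boxes, and almost every point of the cube lies in $(J+1)^d$ of them. Round the integral of $G$ over each box toward zero, to a multiple of $\varepsilon/(J+1)^d$. The multiples form an integer vector of $\ell_1$ norm at most
$$\Sigma=CR(J+1)^{2d}\delta/\varepsilon.$$
There are at most $(2^{(J+1)d+1}+1)^{\Sigma}$ such vectors.

Record the group of $f$ and these vectors for all $k$ and $\ell$. The logarithm of the number of possible records is at most
$$C(\delta^{-d/2}+\delta/\varepsilon)\Lambda^C\le C\varepsilon^{-d/(d+2)}\Lambda^C.$$
If $f$ and $\tilde f$ have the same record, adding the tail, grid, and rounding errors gives
$$|P_k^f(z)-P_k^{\tilde f}(z)|+|S_k^f(z)-S_k^{\tilde f}(z)|\le C\varepsilon\quad\text{for all }k,z.\tag{A.2}$$

*Step 3: Passing to propensities.* Given $p$, choose $z,\tilde z$ with $P^f(z)=P^{\tilde f}(\tilde z)=p$. By (A.2), $\|P^f(z)-P^f(\tilde z)\|_1\le C\varepsilon$. Lemma A.1 and (A.2) then give $|L_k^f(p)-L_k^{\tilde f}(p)|\le C\varepsilon\Lambda$. Taking one density per record and rescaling $\varepsilon$ completes the proof. □

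## Appendix B. Upper Bounds in Theorems 1 and 3

Insert the net from Lemma A.2 into (A.1). Because $\nu$ and $p$ are known, this gives a known set $\mathcal H$ of $N$ uniformly bounded candidates, one of which is uniformly within $\varepsilon$ of $h$. We aggregate them by exponential weights, following a standard argument (see Juditsky et al. 2008).

Let unit $t$ have features $X_t$, assigned treatment $A_t$, and outcome $Y_t$. The assignment may depend on $X_t$, the past, and independent randomization. Define probability weights and a prediction by
$$W_t(\tilde h)\propto\exp\Big(-\lambda\sum_{i<t}(Y_i-\tilde h_{A_i}(X_i))^2\Big),\qquad \hat h^t=\sum_{\tilde h\in\mathcal H}W_t(\tilde h)\,\tilde h.$$
Write $r_t(\tilde h)=(\tilde h_{A_t}(X_t)-h_{A_t}(X_t))^2$.

**Lemma B.1.** *For a sufficiently small constant $\lambda>0$ and every $h^\circ\in\mathcal H$,*
$$\mathbb E\sum_{t\le m}r_t(\hat h^t)\le2\,\mathbb E\sum_{t\le m}r_t(h^\circ)+\frac{2\log N}{\lambda}.$$

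**Proof.** Condition on the past, $X_t$, and $A_t$, and suppress arguments. Let
$$Z_t(\tilde h)=(Y_t-\tilde h)^2-(Y_t-h)^2=(\tilde h-h)(\tilde h+h-2Y_t).$$
Its conditional mean is $r_t(\tilde h)$. The inequality $e^{-y}\le1-y+y^2e^{|y|}$ and Assumption R give, for small $\lambda$,
$$\mathbb E e^{-\lambda Z_t(\tilde h)}\le1-\lambda r_t(\tilde h)+C\lambda^2r_t(\tilde h)\le1-\lambda r_t(\tilde h)/2.$$
Using $-\log y\ge1-y$ and convexity of $r_t$,
$$\mathbb E\Big[-\log\sum_{\tilde h}W_t(\tilde h)e^{-\lambda Z_t(\tilde h)}\Big]\ge\frac\lambda2\,r_t(\hat h^t).$$
Summed over $t$, the expressions in brackets telescope to $-\log\big(N^{-1}\sum_{\tilde h}e^{-\lambda\sum_tZ_t(\tilde h)}\big)$. This is at most $\log N+\lambda\sum_tZ_t(h^\circ)$. Taking unconditional expectations proves the lemma. □

In a simple experiment, put $\bar h=m^{-1}\sum_t\hat h^t$. Lemma B.1 and Jensen's inequality give
$$\sum_k\mathbb E\|\bar h_k-h_k\|_{L_2(X)}^2\le C\big(\varepsilon^2+m^{-1}\log N\big).$$
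The rule $\arg\max_k\bar h_k(x)$ loses at most $2\max_k|\bar h_k(x)-h_k(x)|$ at $x$. Taking $\varepsilon=m^{-1/(2+\gamma)}/3$ proves the upper bounds. □

**Remark.** For $K=2$, the maps in $\mathcal B$ are uniformly Lipschitz. Suppose that $\nu$ and $p$ are replaced by estimates from independent data, clipped to their known ranges. Lemma B.1 then shows that the regret bound increases by at most a constant times their root mean squared errors.

## Appendix C. Lower Bounds in Theorems 1, 2, and 3

### C.1. Perturbations That Affect Only One Segment

Adding small bumps to a strongly log-concave density is a familiar device (e.g., Kur et al. 2019). Here a generic bump would affect every cone that meets it. We need bumps that affect a cone's mass and first moment only when its apex is nearby.

Let $D_j=-v_j\cdot\nabla$ and $D=D_0D_1\cdots D_d$. Call $g$ a *local bump* if $g=D^2\psi$ for a smooth $\psi$ supported in the open unit ball. Linear combinations of local bumps are local bumps, as are their reflections through the origin. Every local bump integrates to zero.

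**Lemma C.1.**

*(i) If $g$ is a local bump and $|z|\ge1$, then $\int_{z+\Gamma_k}\ell g=0$ for every $k$ and every affine function $\ell$.*

*(ii) If $d=1$, some local bump $g$ has $\int_0^\infty g=0$ and $\int_0^\infty ug(u)\,du=1$.*

*(iii) If $d\ge2$, there are local bumps $g^\sigma$, linear in $\sigma\in\{\sigma\in\mathbb R^K:\sum_k\sigma_k=0\}$, with $\int_{\Gamma_k}g^\sigma=\sigma_k$ and $\int_{\Gamma_k}ug^\sigma(u)\,du=0$ for every $k$.*

**Proof.** For smooth, compactly supported $\chi$,
$$\int_0^\infty D_j\chi(z+tv_j)\,dt=\int_0^\infty tD_j^2\chi(z+tv_j)\,dt=\chi(z).$$
Integrating along the generators of $\Gamma_k$ gives
$$\int_{\Gamma_k}g(z+u)\,du=D_kD\psi(z),\qquad \int_{\Gamma_k}u\,g(z+u)\,du=\sum_{i\ne k}v_i\,D_k^2\prod_{j\ne i,k}D_j\,\psi(z).$$
Both vanish for $|z|\ge1$, which proves (i).

For (ii), the two integrals are $-\psi'''(0)$ and $\psi''(0)$. Take $\psi(u)=u^2/2$ near zero.

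For (iii), take $\psi(u)=(y\cdot u)^{d+2}$ near zero, where $y$ is orthogonal to no $v_j$. The first moments at $z=0$ involve derivatives of order $d+1$, so they vanish. The vector of masses is a nonzero multiple of $(v_k\cdot y)_k$. Such vectors span the zero-sum hyperplane. Choose a basis among them and extend linearly. □

### C.2. The Error Densities

Let $X$ be uniform on $M$ segments. Segment $j$ has a reference apex $z_j$ and a bump $g_j$ of width $w$, specified below. The apexes are at least $4w$ apart. For $\omega\in\{0,1\}^M$, put
$$f_\omega(\xi)=f_0(\xi)+\sum_j\omega_j\big(g_j(\xi)+g_j(-\xi)\big).$$
In both cases below, $\theta>0$ is a small fixed constant, $w$ is sufficiently small, and $M\asymp\varepsilon^{-\gamma}$. All bumps and their reflections have disjoint supports.

*Case $K=2$.* Let $f_0$ be the standard normal density $\phi$, with distribution function $\Phi$. Let $a_0=1$ and $a_1=2$. Under $f_0$, the bias (2) at index $\mu=x$ is
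$$\beta(x)=\frac{2\phi(x)}{\Phi(x)}+\frac{\phi(x)}{\Phi(-x)}.$$
The derivative of the normal hazard rate tends to one, so $\beta'(x)\to1$ as $x\to\infty$. Fix a unit interval in $(1,\infty)$ on which $\beta'\ge1/2$. Choose $M\asymp1/w$ feature values $x_j$ in this interval, and set $\mu(x)=x$ and $z_j=-x_j$. With $g$ from Lemma C.1(ii), let
$$g_j(\xi)=\theta w^sg\big((\xi-z_j)/w\big),\qquad\varepsilon=\theta w^{s+2}.$$

The perturbation is supported in a fixed compact set that excludes zero, and its derivatives through order $s$ are $O(\theta)$. For small $\theta$, therefore, $f_\omega$ is a positive symmetric density. If $s\ge1$, its derivative has the sign of $\phi'$. If $s=2$, then also $(\log f_\omega)''<0$, so FP's first assumption holds in full.

By Lemma C.1, segment $j$ has propensity $\Phi(x_j)$ for every $\omega$, and its value of $L$ is $\phi(x_j)+\omega_j\varepsilon$.

*Case $K\ge3$.* Let $f_0(\xi)\propto\exp(-1/(1-|\xi|^2))$ on the open unit ball, and zero elsewhere. The Hessian of $\log f_0$ has all eigenvalues at most $-2$. Let $a_0=e_1$ and $a_k=0$ for $k\ge1$. Choose $M\asymp w^{-d}$ apexes within distance $1/8$ of $e_1/2$. Put
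$$\varepsilon=\theta w^{d+2},\qquad z_j'=z_j+\varepsilon e_2,\qquad\sigma^j=\frac{P^{f_0}(z_j)-P^{f_0}(z_j')}{\varepsilon},\qquad g_j(\xi)=\theta w^2g^{\sigma^j}\Big(\frac{\xi-z_j'}{w}\Big).$$

The vectors $\sigma^j$ are uniformly bounded because $P^{f_0}$ is Lipschitz. The perturbation is thus $O(\theta)$ through second derivatives, and it is supported where $f_0\ge c$. Hence, $f_\omega$ is a symmetric log-concave density for small $\theta$.

In segment $j$, set $\mu=-z_j$ if $\omega_j=0$ and $\mu=-z_j'$ if $\omega_j=1$. By Lemma C.1, the bump $g_j$ exactly offsets the effect of this shift on the propensities, and all other bumps have no effect. The propensity vector is always $P^{f_0}(z_j)$, whose entries are at least $c$.

In segment $j$, each $L_k$ depends on $\omega$ only through $\omega_j$. Switching $\omega_j$ from zero to one changes it by
$$S_k^{f_0}(z_j')-S_k^{f_0}(z_j)+z_j'\big(P_k^{f_0}(z_j)-P_k^{f_0}(z_j')\big)=O(\varepsilon).$$
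For $k=0$, this change equals $\int(\xi-z_j')f_0(\xi)\,d\xi$ over the slab
$$\{\xi:\ z_{j2}<\xi_2\le z_{j2}+\varepsilon,\ \ \xi_i\le z_{ji}\text{ for }i\ne2\}.$$
The first coordinate of the integrand is nonpositive on the slab, and it is at most $-c$ on a subset of volume $c\varepsilon$. The first coordinate of $L_0$ therefore changes by an amount of order exactly $\varepsilon$.

### C.3. Outcomes with a Common Observational Distribution

Let $b_k^\omega(j)$ be the bias (A.1) in segment $j$. In both cases, the contrast $b_1^\omega(j)-b_0^\omega(j)$ depends only on $\omega_j$. Denote its two values by $\beta_j^0$ and $\beta_j^1$. We have shown that
$$c\varepsilon\le|\beta_j^1-\beta_j^0|\le C\varepsilon.$$

Set $\nu_0(j)=x_j$ if $K=2$ and $\nu_0(j)=0$ otherwise. Define
$$\nu_k(j)=\nu_0(j)+\tfrac12(\beta_j^0+\beta_j^1)\quad(k\ge1),\qquad h_k^\omega(j)=\nu_k(j)-b_k^\omega(j)\quad(k\ge0).$$
For every $k\ge1$,
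$$h_k^\omega(j)-h_0^\omega(j)=(\tfrac12-\omega_j)(\beta_j^1-\beta_j^0).\tag{C.1}$$
Thus, $\omega_j$ determines whether alternative 0 is optimal, and a wrong decision costs at least $c\varepsilon$.

It remains to match whole outcome distributions, not only their means. Fix $R_0\ge1$ so that the ball of radius $R_0$ contains all apexes and bumps. Given $(X,\xi)$, generate each $Y^k$ independently as follows:

- With probability $1/2$, set $Y^k=2(a_k\cdot\xi)\mathbf 1\{|\xi|>R_0\}$.
- With probability $1/2$, draw $Y^k\in\{-V,V\}$ with mean $2h_k^\omega(X)+2(a_k\cdot\xi)\mathbf 1\{|\xi|\le R_0\}$.

Here $V$ is a constant at least twice the largest absolute value of that mean. Assumption 2 holds by construction. Assumption R holds once $B$ exceeds a constant $B_0(K)$.

Condition on segment $j$ and on $T=l$. The law of the first component does not depend on $\omega$. For $K=2$, this is because the apex, the propensity, and the density outside the ball are all fixed. For $K\ge3$, the component is zero. Let $\tau_{jkl}$ be its mean. The second component is the law on $\{-V,V\}$ with mean
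$$2h_k^\omega(j)+2\,a_k\cdot L_l^{f_\omega}(p(j))/p_l(j)-\tau_{jkl}.$$

For $l=k$, this mean is $2\nu_k(j)-\tau_{jkk}$, which is free of $\omega$. Hence, **all members have the same distribution of $(X,T,Y)$.**

For any $l$, the mean lies in $[-V/2,V/2]$, depends only on $\omega_j$, and changes by $O(\varepsilon)$ when $\omega_j$ changes. By convexity of the Kullback–Leibler divergence, one experimental observation in segment $j$ has divergence at most $C\varepsilon^2$ between the two values of $\omega_j$.

### C.4. From Indistinguishability to Regret

We apply Assouad's argument (see Tsybakov 2009). Fix a procedure. Let $\mathbb P_\omega$ be the law of its experimental transcript and random choices, and let $N_j$ be the number of units it draws from segment $j$. Let $\omega^j$ be $\omega$ with bit $j$ flipped. The chain rule gives
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le C\varepsilon^2\,\mathbb E_\omega N_j.$$
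Because $\sum_jN_j\le m$, the Pinsker and Cauchy–Schwarz inequalities imply
$$\frac1M\sum_j\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le C\sqrt{m\varepsilon^2/M}\le C\sqrt{m\varepsilon^{2+\gamma}}.$$

Choose $w$ so that $\varepsilon=c_1m^{-1/(2+\gamma)}$, with $c_1$ small enough that the right side is at most $1/2$. By (C.1), the probabilities of a wrong decision in segment $j$ under $\omega$ and $\omega^j$ sum to at least $1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})$. Averaged over $j$ and $\omega$, the error probability is at least $1/4$. Therefore,
$$2^{-M}\sum_\omega\mathbb E_\omega\operatorname{Reg}(\pi)\ge c\varepsilon.\tag{C.2}$$
This proves the lower bounds in Theorems 1 and 3. The family with $K=2$ and $s=2$ also proves Theorem 2(a) and (c).

For Theorem 2(b), the common distribution has
$$p_1(x)=\Phi(x)>\tfrac12,\qquad\nu_0(x)=x,\qquad \nu_1(x)-\nu_0(x)=\beta(x)+\frac\varepsilon2\Big(\frac2{\Phi(x)}+\frac1{\Phi(-x)}\Big).$$
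For small $c_1$, all three functions are strictly increasing on the chosen interval. Every correlation used by the checks is then positive. The checks pass and infer the correct signs.

For Theorem 2(d), the unconstrained optimal rule treats exactly the segments with $\omega_j=0$. Adjusting it to treat half of the population costs at most $C\varepsilon\,|M^{-1}\sum_j\omega_j-1/2|$. The average of this cost over $\omega$ is at most $C\varepsilon/\sqrt M$. Decreasing $c_1$ makes $M$ large enough that this is at most half of the bound in (C.2). Subtracting it proves the claim. □

## Appendix D. Proof of Theorem 4

**(a)** A simple experiment on $m$ arrivals costs at most $Cm$. By Appendix B, deployment costs at most $Cnm^{-\rho}$, times a power of $\log m$ if $K\ge3$. Taking $m=m_*:=\lceil n^{1/(1+\rho)}\rceil$ gives the upper bound.

For the lower bound, take the family of Appendix C for sample size $m_*$ and modify one segment. Fix its bit at zero, give it population share $1/2$, and choose its $\nu_k$ so that $h_k-h_0=1$ for $k\ge1$. The observational distribution is still common to all members, and (C.2) persists with a smaller constant.

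If the policy chooses $m\ge m_*$, its experiment costs at least $m_*/(2K)$. Otherwise, deployment costs at least $c(n-m_*)m_*^{-\rho}$ on average over the family. Both quantities have order $n^{1/(1+\rho)}$.

**(b)** For the lower bound, take the family for sample size $n$. Each decision applies a rule, learned from fewer than $n$ experimental units, to a new individual. Summing (C.2) over the decisions gives $cn^{1-\rho}$.

For the upper bound, take $\varepsilon=n^{-\rho}/3$ and combine the predictions of Lemma B.1 with inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020). At round $t$, suppress $t$ and $X_t$, and put $\Delta_k=\max_l\hat h_l-\hat h_k$. Select one maximizer of $\hat h$. Assign every other alternative with probability $q_k=1/(K+\Delta_k/\varepsilon)$, and give the maximizer the remaining probability. Then $1/q_k\le K+\Delta_k/\varepsilon$ for all $k$.

Let $*$ denote an optimal alternative, and put $E_t=\sum_kq_k(\hat h_k-h_k)^2$. The conditional expected loss is
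$$\sum_kq_k(h_*-h_k)=\sum_kq_k\Delta_k+\sum_kq_k(\hat h_k-h_k)+(h_*-\hat h_*)-\Delta_*.$$
The first three terms on the right are at most
$$K\varepsilon,\qquad \frac\varepsilon2+\frac{E_t}{2\varepsilon},\qquad\text{and}\qquad\frac{\varepsilon}{2q_*}+\frac{E_t}{2\varepsilon},$$
respectively. The loss is therefore at most $2K\varepsilon+E_t/\varepsilon$. Because $\mathbb E E_t=\mathbb E\,r_t(\hat h^t)$, Lemma B.1 bounds the total regret by $C(n\varepsilon+\varepsilon^{-1}\log N)$. Lemma A.2 completes the proof. □
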